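# A cube-root approximation and matching W[1]-hardness for a class of inverse optimal value problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inverse optimal value problem asks for a cost vector in a box that brings the optimal value of a forward problem as close as possible to a target. It is NP-hard even for linear programs. We study how much the box must be enlarged to make the problem tractable up to a tolerance. The forward problem is a strictly feasible linear semidefinite program with variables in $[-1,1]$, with $k$ adjustable costs, and with a constraint matrix of order $m$ whose diagonal blocks have order at most $b$. The tolerance is $\delta$ times the sum of the half-widths of the box. A randomized algorithm, polynomial in the input size and $1/\delta$, matches the globally optimal residual within this tolerance after enlarging the box by a factor $O(\min\{(bk\ln m/\delta)^{1/3},(m\ln m)^{1/2}\})$. For random data with bounded noise, sample average approximation (SAA) preserves this guarantee with an explicit sample size. Conversely, for all fixed $\delta<1$ and $\varepsilon>0$, no randomized polynomial-time algorithm achieves the factor $k^{1/3-\varepsilon}$, even for linear programs, unless Clique has a randomized fixed-parameter algorithm. Under this hypothesis, $1/3$ is the exact exponent for fixed $b$ and $\delta$, up to logarithmic factors in $m$.

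**Keywords:** Inverse optimal value problem, Sample average approximation, Norm maximization, Hardness of approximation

## 1 Introduction

Inverse optimization adjusts the parameters of a model so that its output agrees with an observation. The subject grew from the shortest path problem of Burton and Toint [10] to linear programs [2] and conic programs [15]. When an optimal *solution* is prescribed, the optimality conditions often make the inverse problem convex. For linear programs this remains so when the optimal value is prescribed as well [16].

The situation changes when only the optimal *value* is prescribed. Ahmed and Guan [1] studied the problem

$$\min_c\ \tfrac12\big(Q(c)-v^*\big)^2,\quad \text{s.t.}\ \ c^L\le c\le c^U, \tag{1}$$

where $Q(c)$ is the optimal value of a linear program with cost vector $c$ and $v^*$ is a target. They proved NP-hardness and proposed a method based on bilinear programming.

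Lu, Hu, Xue and Chen [20] extended (1) to the linear semidefinite program (LSDP)

$$Q(c):=\min_{x\in\mathcal F}c^Tx,\qquad \mathcal F:=\{x\in\mathbb R^n: S(x):=B-\mathcal A(x)\succeq0\}, \tag{2}$$

where $\mathcal A(x)=\sum_i x_iA_i$, and $A_i=\mathbb E[A_i(\xi)]$ and $B=\mathbb E[B(\xi)]$ are expectations of random symmetric matrices of order $m$. They combine sample average approximation (SAA) with smoothing and analyze the limits of global minimizers and of KKT points of the subproblems. Those subproblems are nonconvex, and stationarity gives no bound on the residual $|Q(c)-v^*|$. This leaves the question of what an efficient method can guarantee relative to the global optimum of (1).

We measure the guarantee by how far the method has to leave the box. Let

$$c^0:=\frac{c^L+c^U}{2},\qquad r:=\frac{c^U-c^L}{2},\qquad \mathcal C(\alpha):=\{c:|c_i-c_i^0|\le\alpha r_i\text{ for all }i\},$$

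and let $k\ge1$ be the number of adjustable costs, that is, of indices with $r_i>0$. We assume that $\mathcal F$ is bounded and scale the variables so that $\mathcal F\subseteq[-1,1]^n$. Then $|Q(c)-Q(c^0)|\le\|r\|_1$ on the original box, so $\|r\|_1$ is a natural unit for the tolerance. Put $\omega^*:=\min_{c\in\mathcal C(1)}|Q(c)-v^*|$. We call $c$ an **$(\alpha,\delta)$-solution** if

$$c\in\mathcal C(\alpha)\quad\text{and}\quad|Q(c)-v^*|\le\omega^*+\delta\|r\|_1. \tag{3}$$

In this paper, we find the best exponent of $k$ in $\alpha$ at fixed tolerance and fixed block size. Suppose that a strictly feasible point is given and that the data are block diagonal with blocks of order at most $b$. Linear programs have $b=1$, and every LSDP has $b\le m$.

- **Algorithm (Theorem 3.1).** In randomized time polynomial in the input size and $1/\delta$, one can compute an $(\alpha,\delta)$-solution with
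$$\alpha=O\big(\min\{(bk\ln m/\delta)^{1/3},\,(m\ln m)^{1/2}\}\big).$$
- **Random data (Theorem 3.2).** Under bounded noise, the same guarantee holds for SAA with an explicit sample size. Strict complementarity is not needed.
- **Hardness (Theorem 4.2).** For fixed $\delta<1$, $\varepsilon>0$ and $D\ge0$, the factor $\alpha=k^{1/3-\varepsilon}(\ln m)^D$ is impossible in randomized polynomial time, even for linear programs with exact data. This holds unless Clique, which is W[1]-complete, has a randomized fixed-parameter algorithm.

The difficult part of (1) is the maximization of a weighted $\ell_1$ norm over the projection of $\mathcal F$ onto the $k$ adjustable coordinates. The closest earlier result is due to Khot and Naor [17], who completed work of Brieden et al. [9]. They showed that the best ratio for the $\ell_1$ diameter of a convex body in $\mathbb R^k$ given by an oracle is of order $(k/\ln k)^{1/2}$. Our algorithm gets a smaller exponent by using the explicit constraints and the bounds on the variables. For explicit polytopes, Brieden [8] ruled out constant ratios for norm maximization. Bhattiprolu [7] recently proved almost polynomial hardness, under randomized quasi-polynomial reductions, for the Euclidean norm on sections of the $\ell_1$ ball. Oracle lower bounds do not apply to explicit constraints, and these hardness results give no fixed power of $k$.

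Several of our tools are known. Conditioning a moment relaxation on a slack goes back to Lovász and Schrijver [19], and we use the Kronecker product constraints of Anstreicher [4]. The strategy of either conditioning or rounding at random is familiar from [5]. The rounding by random signs follows [21, 22]. The reduction uses hashing in the spirit of [3, 18], together with lossless expanders, whose connection with list recovery is explained in [14]. Its cubic count of coordinates parallels the length of concatenated binary list-decodable codes [13].

Section 2 gives the standing assumption and a rounding lemma. Section 3 presents the algorithm and its SAA version. Section 4 proves the hardness results, and Section 5 lists what is left unresolved.

We write $[n]:=\{1,\dots,n\}$, and $\|\cdot\|$ is the spectral norm of a matrix. The letter $C$ denotes absolute constants that may change from line to line. Throughout,

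$$\varphi(x):=\sum_{i=1}^n r_i|x_i|,\qquad \varphi^*:=\max_{x\in\mathcal F}\varphi(x).$$

## 2 Preliminaries

**Assumption 2.1.** *The matrices $A_1,\dots,A_n,B$ have a common block diagonal form with blocks of order at most $b$. The set $\mathcal F$ lies in $[-1,1]^n$. A rational point $\hat x$ and a rational $\sigma>0$ with $S(\hat x)\succeq\sigma I$ are given.*

Since $\mathcal F$ is nonempty and bounded, $\mathcal A$ is injective and $m\ge2$.

All inputs to algorithms are rational. Every convex program below has a bounded feasible set and an explicit strictly feasible point. The ellipsoid method therefore returns a rational feasible point whose value is within $2^{-\ell}$ of the optimum, in time polynomial in $\ell$ and the input size [12, Section 4.3]. We write square roots and spectral decompositions as if they were exact. They serve only to generate candidate points, so polynomially many digits suffice: moving a candidate slightly towards $\hat x$ restores feasibility, at a loss absorbed by the constants.

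We use two inequalities from [23, Theorems 1.2 and 1.3]. Let $M_j$ be fixed symmetric matrices of order $m$ with $\|\sum_jM_j^2\|\le\vartheta$, and let $\epsilon_j$ be independent uniform signs. Then

$$\mathbb P\Big(\Big\|\sum_j\epsilon_jM_j\Big\|\ge\kappa\Big)\le2m\,e^{-\kappa^2/(2\vartheta)}. \tag{4}$$

Let $X_1,\dots,X_N$ be independent symmetric random matrices of order $m$ with mean zero and $\|X_j\|\le L$. Then

$$\mathbb P\Big(\Big\|\frac1N\sum_jX_j\Big\|\ge\zeta\Big)\le2m\,e^{-N\zeta^2/(8L^2)}. \tag{5}$$

The following lemma turns a bound on a matrix variance into a feasible point with large $\varphi$.

**Lemma 2.1.** *Let $S(z)\succ0$, let $g^1,\dots,g^n\in\mathbb R^n$, and put*

$$M_j:=S(z)^{-1/2}\mathcal A(g^j)S(z)^{-1/2},\qquad U:=\sum_ir_i\Big(\sum_j(g^j_i)^2\Big)^{1/2}.$$

*Suppose that $\|\sum_jM_j^2\|\le\vartheta$ with $\vartheta>0$. Let $\kappa:=(2\vartheta\ln(48m))^{1/2}$ and $g:=\sum_j\epsilon_jg^j$. With probability at least $1/24$, both points $z\pm g/\kappa$ belong to $\mathcal F$ and one of them satisfies $\varphi\ge U/(4\kappa)$.*

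*Proof.* Let $s_i^2:=\mathbb E g_i^2=\sum_j(g_i^j)^2$. Since $\mathbb Eg_i^4\le3s_i^4$, Hölder's inequality gives $\mathbb E|g_i|\ge s_i/\sqrt3$. Hence $\mathbb E\varphi(g)\ge U/\sqrt3$. Minkowski's inequality gives $\mathbb E\varphi(g)^2\le U^2$. By the Paley–Zygmund inequality, $\varphi(g)\ge U/4$ with probability at least $1/12$.

By (4), we have $\|\sum_j\epsilon_jM_j\|\le\kappa$ except with probability $1/24$. In that case $S(z\pm g/\kappa)=S(z)\mp\mathcal A(g)/\kappa\succeq0$. Finally, $\varphi(z+g/\kappa)+\varphi(z-g/\kappa)\ge2\varphi(g)/\kappa$. □

## 3 The SAA method and approximation results

We first treat exact data, and begin with two lemmas on maximizing $\varphi$. The first rests on an alternative. If some slack is strongly correlated with the adjustable variables, conditioning on it produces a distant feasible point. If no slack is, a long random step remains feasible.

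**Lemma 3.1.** *Suppose that Assumption 2.1 holds and $\|r\|_1=1$. A randomized polynomial-time procedure returns a point $x\in\mathcal F$ which, with probability at least $1/24$, satisfies*

$$\varphi(x)\ge\frac{(\varphi^*)^{4/3}}{C\,(bk\ln m)^{1/3}}.$$

*Proof.* The procedure generates a list of candidates, including $\hat x$, and returns the best feasible one. Let $\eta$ be the value of $\varphi$ at that point. Since $\varphi^*\le1$, we may assume that $\varphi(\hat x)\le\varphi^*/2$.

(a) *The relaxation.* Consider the following problem in $z\in\mathbb R^n$ and a symmetric matrix $\Sigma$ of order $n$:

$$\begin{array}{ll}\max&\sum_ir_i^{3/2}\Sigma_{ii}\\[2pt]
\text{s.t.}&\Sigma\succeq0,\quad S(z)\succeq\frac12S(\hat x),\quad z_i^2+\Sigma_{ii}\le1\ \ (i\in[n]),\\[2pt]
&S(z)\otimes S(z)+\sum_{i,l}\Sigma_{il}\,A_i\otimes A_l\succeq0.\end{array} \tag{6}$$

In the variables $z$ and $Z=zz^T+\Sigma$, the constraints are linear matrix inequalities and the objective is concave. If a random point $x\in\mathcal F$ has mean $z$ and covariance $\Sigma$, the matrix in the last constraint equals $\mathbb E[S(x)\otimes S(x)]\succeq0$. In particular, the uniform distribution on a small cube around $\hat x$ gives a strictly feasible point.

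Let $x^*$ maximize $\varphi$ on $\mathcal F$, and put $h:=x^*-\hat x$. The uniform distribution on $\{x^*,\hat x\}$ gives a feasible point of (6) with $\Sigma=hh^T/4$. By the Cauchy–Schwarz inequality,

$$\frac{(\varphi^*)^2}{4}\le\varphi(h)^2\le\Big(\sum_ir_i^{1/2}\Big)\sum_ir_i^{3/2}h_i^2\le\sqrt k\sum_ir_i^{3/2}h_i^2.$$

Compute a feasible point $(z,\Sigma)$ with at least half the optimal value, and add $z$ to the list. Then

$$\sum_ir_i^{3/2}\Sigma_{ii}\ge\frac{(\varphi^*)^2}{32\sqrt k}. \tag{7}$$

(b) *Conditioning.* Let $g^j:=\sqrt{r_j}\,\Sigma e_j$, where $e_j$ is the $j$-th coordinate vector, and define $M_j$ as in Lemma 2.1. For a unit vector $v\in\mathbb R^m$, put

$$u:=S(z)^{-1/2}v,\qquad a:=(u^TA_iu)_{i\in[n]},\qquad d(v):=\Sigma a.$$

Multiply the last constraint of (6) by $(u\otimes I)^T$ on the left and by $u\otimes I$ on the right. Since $u^TS(z)u=1$, we get $S(z)+\mathcal A(d(v))\succeq0$. Thus $z-d(v)\in\mathcal F$, and consequently $|d_j(v)|\le2$ for all $j$. Moreover, $v^TM_jv=a^Tg^j=\sqrt{r_j}\,d_j(v)$. Therefore

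$$\sum_j(v^TM_jv)^2=\sum_jr_jd_j(v)^2\le2\varphi(d(v))\le2\varphi(z)+2\varphi(z-d(v)). \tag{8}$$

Let $\vartheta:=\|\sum_jM_j^2\|$, which is positive by (7) and the injectivity of $\mathcal A$. The matrix $\sum_jM_j^2$ is block diagonal, so it has a unit eigenvector $v_1$ for $\vartheta$ supported in one block. Extend $v_1$ to an orthonormal basis $v_1,\dots,v_{b'}$ of that block, where $b'\le b$. For $l\ge2$, put $v_l^\pm:=(v_1\pm v_l)/\sqrt2$.

Add the points $z-d(v)$ to the list for $v=v_1$ and for all $v=v_l^\pm$. For these vectors, the left side of (8) is at most $4\eta$. For every symmetric $M$ and $l\ge2$,

$$v_l^TMv_1=\tfrac12\big[(v_l^+)^TMv_l^+-(v_l^-)^TMv_l^-\big].$$

It follows that $\sum_j(v_l^TM_jv_1)^2\le4\eta$ for every $l\in[b']$. Hence

$$\vartheta=\sum_j\|M_jv_1\|_2^2=\sum_{l=1}^{b'}\sum_j(v_l^TM_jv_1)^2\le4b\eta. \tag{9}$$

(c) *The random step.* Add the two points of Lemma 2.1 to the list. The quantity $U$ of that lemma satisfies

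$$U\ge\sum_ir_i|g_i^i|=\sum_ir_i^{3/2}\Sigma_{ii}.$$

With probability at least $1/24$ we have $\eta\ge U/(4\kappa)$, while (9) gives $\kappa^2\le8b\eta\ln(48m)$. Together with (7), this yields

$$\eta^3\ge\frac{U^2}{128\,b\ln(48m)}\ge\frac{(\varphi^*)^4}{2^{17}\,bk\ln(48m)}.\qquad\square$$

The second lemma is useful when the blocks are large.

**Lemma 3.2.** *Suppose that Assumption 2.1 holds. A randomized polynomial-time procedure returns a point $x\in\mathcal F$ which, with probability at least $1/24$, satisfies $\varphi(x)\ge\varphi^*/(C\sqrt{m\ln m})$.*

*Proof.* Let $X_*$ be the matrix $S(x)$ of largest determinant over $x\in\mathcal F$. Optimality gives $\operatorname{Tr}(X_*^{-1}A_i)=0$ for all $i$, so $\operatorname{Tr}(X_*^{-1}S(x))=m$ for all $x$. By maximizing the concave function $\det(S(x))^{1/m}$, compute $x^0\in\mathcal F$ such that $X_0:=S(x^0)$ satisfies $\det X_0\ge\frac12\det X_*$.

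The eigenvalues $\mu_j$ of $X_*^{-1}X_0$ satisfy $\sum_j(\mu_j-1-\ln\mu_j)\le\ln2$. Each summand is nonnegative, so $\mu_j\ge1/(2e)>1/6$. Consequently,

$$\operatorname{Tr}(X_0^{-1}S(x))\le6m\qquad(x\in\mathcal F). \tag{10}$$

We keep $x^0$ as a candidate, and may therefore assume that $\varphi(x^0)\le\varphi^*/2$. Consider the convex program

$$\begin{array}{ll}\max&\sum_ir_i\sqrt{\Sigma_{ii}}\\[2pt]
\text{s.t.}&\Sigma\succeq0,\quad S(z)\succeq\frac12X_0,\quad\sum_{i,l}\Sigma_{il}A_iX_0^{-1}A_l\preceq12m\,S(z).\end{array} \tag{11}$$

Its feasible set is bounded because $\mathcal A$ is injective. Taking $z=x^0$ and a small multiple of $I$ for $\Sigma$ gives a strictly feasible point.

Let $x^*$ maximize $\varphi$ on $\mathcal F$, and put $h:=x^*-x^0$ and $Y:=X_0^{-1/2}S(x^*)X_0^{-1/2}$. By (10), $0\preceq Y\preceq6mI$, and so $(I-Y)^2\preceq6m(I+Y)$. Equivalently,

$$\mathcal A(h)X_0^{-1}\mathcal A(h)\preceq12m\,S\big((x^*+x^0)/2\big).$$

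Thus $z=(x^*+x^0)/2$ and $\Sigma=hh^T$ are feasible in (11), with value $\varphi(h)\ge\varphi^*/2$.

Compute a feasible point $(z,\Sigma)$ with at least half the optimal value, and factor $\Sigma=\sum_jg^j(g^j)^T$. Since $S(z)^{-1}\preceq2X_0^{-1}$,

$$\sum_j\mathcal A(g^j)S(z)^{-1}\mathcal A(g^j)\preceq24m\,S(z).$$

Lemma 2.1 now applies with $\vartheta=24m$ and $U\ge\varphi^*/4$. □

We can now solve the inverse problem in the sense of (3).

**Theorem 3.1.** *Suppose that Assumption 2.1 holds, and let $\delta,\beta\in(0,1)$. There is a randomized algorithm, polynomial in the input size, $1/\delta$ and $\ln(1/\beta)$, that returns an $(\alpha,\delta)$-solution with probability at least $1-\beta$, where*

$$\alpha=C\min\Big\{\Big(\frac{bk\ln m}{\delta}\Big)^{1/3},\ (m\ln m)^{1/2}\Big\}. \tag{12}$$

*Proof.* Dividing $c^0$, $r$ and $v^*$ by $\|r\|_1$, we may assume that $\|r\|_1=1$. We take $C$ large enough that $\alpha\ge1$. The function $Q$ is concave and satisfies $|Q(c)-Q(c')|\le\|c-c'\|_1$. Its range on $\mathcal C(1)$ is an interval $[Q_-,Q_+]$. Convex optimization gives $c^+\in\mathcal C(1)$ with $Q(c^+)\ge Q_+-3\delta/4$.

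For the other endpoint, we have

$$Q_-=\min_{x\in\mathcal F}\big\{(c^0)^Tx-\varphi(x)\big\}.$$

Let $x^*$ attain this minimum. Since $Q_-\le Q(c^0)$ and $\varphi(x^*)\le1$, we have $(c^0)^Tx^*\le Q(c^0)+1$. Compute a strictly feasible point $x^0$ with $(c^0)^Tx^0\le Q(c^0)+\delta/8$, and define

$$\mathcal F_j:=\{x\in\mathcal F:(c^0)^Tx\le(c^0)^Tx^0+j\delta/8\},\qquad j=1,\dots,\lceil8/\delta\rceil.$$

Each $\mathcal F_j$ satisfies Assumption 2.1, with order $m+1$ and strictly feasible point $x^0$. Run the procedures of Lemmas 3.1 and 3.2 on it $O(\ln(2/\beta))$ times, and let $x^j$ be the point found with largest $\varphi$. Define $c^j\in\mathcal C(\alpha)$ by

$$c^j_i:=c_i^0-\alpha r_i\operatorname{sign}(x_i^j).$$

Now let $j$ be the least index with $x^*\in\mathcal F_j$. Then $(c^0)^Tx^j\le(c^0)^Tx^*+\delta/4$. If $\varphi(x^*)\ge\delta/4$, the two lemmas give $\alpha\varphi(x^j)\ge\varphi(x^*)$ with probability at least $1-\beta$. Otherwise, $\alpha\varphi(x^j)\ge0\ge\varphi(x^*)-\delta/4$. In both cases,

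$$Q(c^j)\le(c^0)^Tx^j-\alpha\varphi(x^j)\le Q_-+\delta/2.$$

By evaluating $Q$ at all the vectors $c^j$ to accuracy $\delta/8$, we find $c^-\in\mathcal C(\alpha)$ with $Q(c^-)\le Q_-+3\delta/4$.

Every point of $[Q_-,Q_+]$ is within $3\delta/4$ of the interval with endpoints $Q(c^-)$ and $Q(c^+)$. The distance from $v^*$ to that interval is therefore at most $\omega^*+3\delta/4$. Testing the endpoints and bisecting the segment between $c^-$ and $c^+$ gives $c\in\mathcal C(\alpha)$ with $|Q(c)-v^*|\le\omega^*+\delta$. □

**Remark 3.1.** Variables with fixed costs do not count towards $k$. With such auxiliary variables, a second-order cone constraint can be split into three-dimensional ones [6], and each of these is a semidefinite block of order two. Thus the cube-root bound also covers bounded, strictly feasible second-order cone programs.

We turn to random data. Let $\xi_1,\dots,\xi_N$ be independent samples. The SAA problem replaces each $A_i$ and $B$ by its sample average. We denote the resulting objects by $S_N$, $\mathcal F_N$, $Q_N$ and $\omega_N^*$.

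**Assumption 3.1.** *The random matrices have the block diagonal form of Assumption 2.1. Almost surely, $\|B(\xi)-B\|\le L$ and $\|A_i(\xi)-A_i\|\le L$ for all $i$.*

**Theorem 3.2.** *Suppose that Assumptions 2.1 and 3.1 hold, and let $\delta,\beta\in(0,1)$. Let $\alpha$ be given by (12) with $\delta/6$ in place of $\delta$, and put $\Gamma:=\alpha+\|c^0\|_1/\|r\|_1$. If*

$$N\ge C\Big(\frac{nL\Gamma}{\sigma\delta}\Big)^2\ln\frac{2mn}{\beta},$$

*then the algorithm of Theorem 3.1, applied to the rescaled SAA problem, returns an $(\alpha,\delta)$-solution of the true problem with probability at least $1-\beta$.*

*Proof.* Put $\theta:=\delta/(9\Gamma)\le1/9$. By (5), with probability at least $1-\beta/2$, all $n+1$ sample averages are within $\theta\sigma/(2n+1)$ of their means. On this event,

$$\|S_N(x)-S(x)\|\le\theta\sigma\qquad(x\in[-2,2]^n).$$

Let $T(x):=(1-\theta)x+\theta\hat x$. If $x\in\mathcal F$, then $S(T(x))\succeq\theta\sigma I$, so $T(x)\in\mathcal F_N$. If $x\in\mathcal F_N\cap[-2,2]^n$, then $S(x)\succeq-\theta\sigma I$, so $T(x)\in\mathcal F$. The latter inclusion implies $\|x\|_\infty\le(1+\theta)/(1-\theta)<2$. Since $\mathcal F_N$ is convex and contains $\hat x$, all of $\mathcal F_N$ lies in $(-2,2)^n$.

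The map $T$ moves points of this cube by at most $3\theta$ in the maximum norm. Hence

$$|Q_N(c)-Q(c)|\le3\theta\|c\|_1\le\tfrac13\delta\|r\|_1\qquad(c\in\mathcal C(\alpha)). \tag{13}$$

After the substitution $x=2x'$, the SAA problem satisfies Assumption 2.1 with margin $\sigma/2$, and its box has half-widths $2r$. Apply Theorem 3.1 with parameters $\delta/6$ and $\beta/2$. In the original variables, we obtain $c\in\mathcal C(\alpha)$ with $|Q_N(c)-v^*|\le\omega_N^*+\frac13\delta\|r\|_1$. Two applications of (13) give (3). □

## 4 Hardness results

The Clique problem asks whether a simple graph with vertex set $[\nu]$ has $t\ge2$ pairwise adjacent vertices. We use the following hypothesis.

**Assumption 4.1.** *No bounded-error randomized algorithm solves Clique in time $f(t)\nu^{O(1)}$ for a computable function $f$.*

This is the randomized form of $\mathrm{FPT}\ne\mathrm{W}[1]$. By the reduction in [11], it follows from the randomized exponential time hypothesis.

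Our linear program has $R$ groups of $R^2$ adjustable variables. A clique makes all of them equal to $\pm1$. Without a clique, a feasible point can exploit the equivalent of only a few whole groups, and gains only square-root fluctuations from the rest. Each effect accounts for roughly a fraction $1/R=k^{-1/3}$ of the full value.

Let $R\ge2$ be an integer, and put

$$u:=\lceil\log_2\nu\rceil+4,\qquad\Omega:=[6R^4]^t,\qquad\lambda:=\big(2\ln(8|\Omega|)\big)^{1/2}.$$

Choose functions $H_1,\dots,H_R:[\nu]\to[6R^4]$ and a matrix $G\in\{\pm1\}^{[R^2]\times\Omega}$, independently and uniformly at random.

**Lemma 4.1.** *With probability at least $3/4$, both of the following hold.*

(a) *Every $X\subseteq[\nu]$ with $|X|\le R^3$ satisfies $\sum_{p=1}^R\big(|X|-|H_p(X)|\big)\le u|X|$.*

(b) *Every $y\in[0,R^{-2}]^\Omega$ with $\sum_ay(a)\le1$ satisfies $\|Gy\|_1\le\lambda R$.*

*Proof.* (a) Fix a set $X$ of size $s$, where $1\le s\le R^3$, and reveal the $Rs$ values $H_p(v)$, $v\in X$, one at a time. The sum in (a) counts the values that repeat an earlier value of the same function. Given the past, each value is a repeat with probability at most $1/(6R)$. The probability of at least $us$ repeats is therefore at most

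$$\binom{Rs}{us}(6R)^{-us}\le\Big(\frac e{6u}\Big)^{us}\le2^{-us}.$$

There are at most $\nu^s$ sets of size $s$, so (a) fails with probability at most $\sum_{s\ge1}16^{-s}=1/15$.

(b) The vertices of the polytope in (b) are the vectors $R^{-2}\mathbf 1_X$, where $X\subseteq\Omega$ and $|X|\le R^2$. For such a set and $\epsilon\in\{\pm1\}^{R^2}$, the number $\epsilon^TG\mathbf 1_X$ is a sum of at most $R^4$ independent signs. By Hoeffding's inequality, it exceeds $\lambda R^3$ with probability at most $e^{-\lambda^2R^2/2}=(8|\Omega|)^{-R^2}$.

There are at most $(4|\Omega|)^{R^2}$ pairs $(X,\epsilon)$. So, except with probability $2^{-R^2}\le1/16$, the bound in (b) holds at every vertex. By convexity it then holds on the whole polytope. □

We now define the forward problem. For $p\in[R]$, $a\in\Omega$ and $1\le i<j\le t$, let $E_{p,a}^{ij}$ be the set of ordered pairs $(v,v')$ of adjacent vertices with $H_p(v)=a_i$ and $H_p(v')=a_j$. Let $\Omega_p$ consist of those $a\in\Omega$ for which all the sets $E_{p,a}^{ij}$ are nonempty. There are three families of nonnegative variables:

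- $\pi_i(v)$, for $i\in[t]$ and $v\in[\nu]$, represents the choice of $v$ as the $i$-th vertex of the clique.
- $y_p(a)$, for $p\in[R]$ and $a\in\Omega_p$, represents the tuple of hash values of the chosen vertices under $H_p$. We set $y_p(a):=0$ for $a\notin\Omega_p$.
- $w_{p,a}^{ij}(v,v')$, for $p\in[R]$, $a\in\Omega_p$, $i<j$ and $(v,v')\in E_{p,a}^{ij}$, represents that tuple together with the $i$-th and $j$-th vertices.

There are also $k:=R^3$ free variables $x_{p,l}$, for $p\in[R]$ and $l\in[R^2]$. With all sums taken over the variables that exist, the remaining constraints are

$$\sum_v\pi_i(v)\le1,\qquad y_p(a)\le\sum_{v,v'}w_{p,a}^{ij}(v,v')\quad(a\in\Omega_p), \tag{14}$$

$$\sum_{a,v'}w_{p,a}^{ij}(v,v')\le\pi_i(v),\qquad\sum_{a,v}w_{p,a}^{ij}(v,v')\le\pi_j(v'), \tag{15}$$

$$|x_{p,l}|\le1,\qquad|x_{p,l}-(Gy_p)_l|\le1/R. \tag{16}$$

These imply that $\sum_ay_p(a)\le1$ and that every variable lies in $[-1,1]$.

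Put $\sigma:=1/(8R\nu^2|\Omega|)$. Set all $\pi$-variables to $1/(2\nu)$, all $w$-variables to $2\sigma$, all $y$-variables to $\sigma$, and all $x_{p,l}$ to zero. Then every inequality has slack at least $\sigma$. Thus Assumption 2.1 holds with $b=1$, and $m$ is the number of inequalities.

The key lemma says that, without a clique, the large entries of the vectors $y_p$ have a total mass that does not grow with $R$.

**Lemma 4.2.** *Suppose that property (a) of Lemma 4.1 holds and that the graph has no clique of size $t$. At a feasible point, let $D_p:=\{a\in\Omega_p:y_p(a)>R^{-2}\}$. Then*

$$\sum_{p=1}^R\sum_{a\in D_p}y_p(a)\le2t^2(u+1).$$

*Proof.* For each $i\in[t]$, order the vertices by nonincreasing $\pi_i$, breaking ties arbitrarily. Call $v$ a $(p,i)$-*leader* if it comes first in this order among the vertices with the same value of $H_p$. Define

$$T_{p,i}:=\{a_i:a\in D_p\},\qquad W_{p,i}:=\{v:H_p(v)\in T_{p,i}\text{ and }v\text{ is not a }(p,i)\text{-leader}\}.$$

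Note that $|T_{p,i}|\le|D_p|\le R^2$.

Fix $a\in D_p$. For each $i$ there is exactly one $(p,i)$-leader with hash value $a_i$. These $t$ leaders are not pairwise adjacent, so for some $i<j$ the $i$-th and $j$-th leaders are equal or nonadjacent. Every pair $(v,v')\in E_{p,a}^{ij}$ then has $v\in W_{p,i}$ or $v'\in W_{p,j}$.

Apply (14) with this choice of $i,j$ for each $a\in D_p$, sum over $a$, and use (15). We obtain

$$\sum_{a\in D_p}y_p(a)\le\sum_{i<j}\Big(\sum_{v\in W_{p,i}}\pi_i(v)+\sum_{v\in W_{p,j}}\pi_j(v)\Big)\le t\sum_{i=1}^t\sum_{v\in W_{p,i}}\pi_i(v).$$

Put $d_i(v):=|\{p:v\in W_{p,i}\}|$. After summing over $p$, it remains to prove that

$$\sum_v\pi_i(v)d_i(v)\le2(u+1)\qquad(i\in[t]). \tag{17}$$

Fix $i$, and let $v_1,\dots,v_\nu$ be the corresponding order. An initial segment $X$ of this order contains exactly $|H_p(X)|$ of the $(p,i)$-leaders. If $|X|\le R^3$, property (a) therefore gives $\sum_{v\in X}d_i(v)\le u|X|$.

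For an arbitrary set $X$ of size at most $R^3$, at most $|T_{p,i}|+|X|-|H_p(X)|$ of its vertices are mapped by $H_p$ into $T_{p,i}$. Property (a) now gives

$$\sum_{v\in X}d_i(v)\le R^3+u|X|\le(u+1)R^3.$$

An initial segment of length $s>R^3$ splits into at most $2s/R^3$ such sets. Combining the two cases, we get

$$\sum_{l=1}^sd_i(v_l)\le2(u+1)s\qquad(s\in[\nu]).$$

With $\pi_i(v_{\nu+1}):=0$, summation by parts yields

$$\sum_v\pi_i(v)d_i(v)=\sum_{s=1}^\nu\big(\pi_i(v_s)-\pi_i(v_{s+1})\big)\sum_{l=1}^sd_i(v_l)\le2(u+1)\sum_v\pi_i(v).$$

This proves (17). □

**Theorem 4.1.** *Fix a rational $\varepsilon\in(0,1/3)$. There is a randomized reduction, running in time $f(t)\nu^{O(1)}$, that maps every Clique instance with $\nu\ge\nu_0(\varepsilon)$ to an instance of (1) with the following properties. The forward problem is a linear program satisfying Assumption 2.1, and*

$$c^0=0,\qquad\|r\|_1=1,\qquad v^*=-1,\qquad\ln m\le k^\varepsilon.$$

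(a) *If the graph has a clique of size $t$, then $\omega^*=0$.*

(b) *If it has none, then with probability at least $3/4$,*

$$|Q(c)|\le k^{-\varepsilon/2}\quad\text{for all }c\in\mathcal C(k^{1/3-\varepsilon}).$$

*Proof.* Use the linear program above with $R:=\lceil(tu)^{2/\varepsilon}\rceil$. Give each variable $x_{p,l}$ the cost interval $[-1/k,1/k]$, and fix all other costs at zero.

The program has size $\nu^{O(1)}(6R)^{O(t)}$. Since $(\ln\nu)^s\le s!\,\nu$ for every positive integer $s$, this is at most $f(t)\nu^{O(1)}$. Furthermore, $\lambda^2=O(t\ln R)$ and $\ln m=O(u+t\ln R)$, whereas $k^{\varepsilon/2}\ge(tu)^3$. For $\nu\ge\nu_0(\varepsilon)$, we therefore have

$$\ln m\le k^\varepsilon,\qquad2t^2(u+1)+\lambda+1\le k^{\varepsilon/2}. \tag{18}$$

(a) Let $v_1,\dots,v_t$ form a clique, and put $a^p:=(H_p(v_1),\dots,H_p(v_t))\in\Omega_p$. Set the variables $\pi_i(v_i)$, $y_p(a^p)$ and $w_{p,a^p}^{ij}(v_i,v_j)$ to one, and all other nonnegative variables to zero. Put $x_{p,l}:=G_{l,a^p}\in\{\pm1\}$. This point is feasible.

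The costs $c_{p,l}:=-x_{p,l}/k$ lie in the original box and give this point the value $-1$. No feasible point has a smaller value, so $Q(c)=v^*$.

(b) Suppose that both properties of Lemma 4.1 hold. At any feasible point, write $y_p=y_p'+y_p''$, where $y_p'$ is the restriction of $y_p$ to $D_p$. Each column of $G$ has $\ell_1$ norm $R^2$, so Lemma 4.2 gives

$$\sum_p\|Gy_p'\|_1\le2t^2(u+1)R^2.$$

Property (b) of Lemma 4.1 gives $\sum_p\|Gy_p''\|_1\le\lambda R^2$. By (16) and (18),

$$\frac1k\sum_{p,l}|x_{p,l}|\le\frac{2t^2(u+1)+\lambda+1}{R}\le k^{\varepsilon/2-1/3}. \tag{19}$$

Thus $\varphi^*\le k^{\varepsilon/2-1/3}$. Since $c^0=0$, we have $|Q(c)|\le\alpha\varphi^*$ on $\mathcal C(\alpha)$, and (b) follows. □

The next theorem shows that the exponent of $k$ in Theorem 3.1 cannot be lowered.

**Theorem 4.2.** *Suppose that Assumption 4.1 holds. Fix $\delta\in(0,1)$, $\varepsilon\in(0,1/3)$ and $D\ge0$. No randomized polynomial-time algorithm returns, with probability at least $2/3$, an $(\alpha,\delta)$-solution with*

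$$\alpha=k^{1/3-\varepsilon}(\ln m)^D$$

*for all instances of (1) whose forward problem is a linear program satisfying Assumption 2.1.*

*Proof.* Suppose that such an algorithm exists. Apply Theorem 4.1 with a rational $\varepsilon'\in(0,\varepsilon/(D+1)]$. On the resulting instances, $\alpha\le k^{1/3-\varepsilon'}$. By adding isolated vertices to the graph, we may assume that $\nu\ge\nu_0(\varepsilon')$ and $k^{-\varepsilon'/2}<1-\delta$.

Run the algorithm, and accept if its output satisfies $c\in\mathcal C(k^{1/3-\varepsilon'})$ and $Q(c)\le-1+\delta$. The second condition is checked by linear programming. If there is a clique of size $t$, then $\omega^*=0$ and we accept with probability at least $2/3$. Otherwise, we accept with probability at most $1/4$. This contradicts Assumption 4.1. □

**Remark 4.1.** The same exponent governs a purely geometric problem. Consider a polytope that satisfies Assumption 2.1 and whose projection onto $k$ given coordinates contains a point of $\{\pm1\}^k$. Lemma 3.1 finds a point whose projection has $\ell_1$ norm at least $k^{2/3}/(C(\ln m)^{1/3})$. By (19), under Assumption 4.1, no randomized polynomial-time algorithm can guarantee norm $k^{2/3+\varepsilon}$ for a fixed $\varepsilon>0$.

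## 5 Concluding remarks

We have determined the approximation exponent of the box-constrained inverse optimal value problem at fixed relative tolerance, for bounded and strictly feasible forward problems with blocks of bounded order. Enlarging the box by a factor $O((k\ln m)^{1/3})$ is sufficient, also with sampled data under bounded noise. Under Assumption 4.1, no smaller power of $k$ is sufficient, already for the linear programs of Ahmed and Guan.

Three questions are not settled here.

1. The cube-root bound contains the factor $\delta^{-1/3}$, which comes from the use of the variable bounds in (8). We have not shown that the exponent $1/3$ is attainable for arbitrarily small tolerances.
2. For large semidefinite blocks, we have not shown that either the factor $b^{1/3}$ or the bound $(m\ln m)^{1/2}$ is optimal.
3. The hard instances have many variables with fixed costs. The lower bound therefore concerns the number $k$ of adjustable costs, and not the total number $n$ of variables.
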